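# Knot Limits and a Change of Estimand for Penalized Splines in Multivariate Multiplicative Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least product relative error estimation by tensor-product penalized splines, with $p$ covariates, $K$ equally spaced B-splines per axis and a difference penalty of order $q$. We assume a design density bounded above and below, a link function with $q$ bounded derivatives, errors with bounded conditional moments of all positive and negative orders, and nonrandom tuning. For $p\ge 2q$, the number of knots can change what is being estimated. When $K$ grows at a critical speed and the smoothing parameter does not vanish too fast, the estimator converges to the minimizer of an explicit average of Moreau envelopes of the loss. This limit moves from the relative error target to the conditional mean of the log response, and it can have a jump when the true link is constant. In every dimension, we find the exact worst-case order of the $L_2$ error for smoothing parameters above an explicit floor. It contains a leverage bias that is absent for log-symmetric errors and cannot in general be removed by recentring. Finally, we give necessary and sufficient conditions on $K$ for the minimax rate to be attainable.

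**Subject Areas:** Mathematical Statistics

**Keywords:** Multiplicative Regression, Relative Error, Penalized Splines, Number of Knots, Moreau Envelope, Minimax Rate

## 1. Introduction

Incomes, prices and concentrations are positive, and an error in predicting them is usually judged relative to their size. Relative error estimation for multiplicative regression was developed in [1], and [2] introduced the smooth and convex least product relative error (LPRE) criterion. LPRE differs from least squares on the log scale in its target. It estimates $\frac12\ln\{E(Y|Z)/E(Y^{-1}|Z)\}$ rather than $E(\ln Y|Z)$.

Chen et al. [3] combined LPRE with the penalized splines (P-splines) of [4]. Their motivation is that the penalty spares the user a careful choice of the number of knots. They treat one covariate and expect the method to carry over to several. For one covariate, the use of many knots is supported by [5] [6] for least squares and by [7] for robust losses. A general theory for convex losses, including tensor products, is given in [8]. Its master theorems require the dimension of the spline space times the squared error rate to vanish, so they leave out very rich bases.

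We ask whether the freedom to use many knots survives in several dimensions. Under conditions (A1)-(A4) below, with equally spaced knots and a nonrandom smoothing parameter $\lambda$, we obtain three results.

1) For $\lambda$ above an explicit floor, the squared error has exact worst-case order
$$K^{-2q}+\lambda+\mathrm{df}_2/n+(\mathrm{df}_1/n)^2,$$
where $\mathrm{df}_1$ and $\mathrm{df}_2$ are two effective degrees of freedom (Theorem 2.1 and Corollary 3.1). The last term is caused by the nonquadratic loss.

2) If $p\ge2q$ and the leverage $\mathrm{df}_1/n$ stays of order one while $\lambda\to0$ not too fast, the estimator has a different estimand. We identify it exactly (Theorem 2.2).

3) We determine all sequences $K$ for which some $\lambda$ gives the minimax rate (Theorem 4.1). For example, with $p=3$ and $q=1$ the range is $n^{1/5}\lesssim K\lesssim n^{2/5}$. It extends to $n^{3/5}$ if the errors are log-symmetric.

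Several ingredients have precedents. The continuous smoothing problem is known to degenerate into spikes when $p\ge 2q$ [9]. For squared loss and graph Laplacian penalties, a change of behaviour at dimension four appears in [10] [11], and [11] leaves the random-design lower bound for that estimator open. Spikes act as an implicit ridge penalty for the specially designed kernels of [12]. Moreau envelopes describe linear M-estimation when the number of covariates is proportional to the sample size [13] [14]. Our comparison with a linear statistic descends from [15], and the averaging of many small spikes resembles the homogenization in [16]. To our knowledge, a change of estimand caused by knots and the resulting sharp knot limits have not been established before. The change of estimand has no least squares counterpart, because the Moreau envelope of a square is a multiple of that square.

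Section 2 introduces the estimator and proves the upper bound and the limit theorem. Section 3 proves lower bounds in two explicit models. Section 4 derives the admissible numbers of knots, and Section 5 discusses the scope of the results.

## 2. Methodology

### 2.1. Model and Estimation

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be an i.i.d. sample from
$$Y=\exp(g_0(Z))\,\varepsilon,\qquad Z\in[0,1]^p,\quad \varepsilon>0, \tag{1}$$
and write $e=\ln\varepsilon$. Fix a penalty order $q\ge1$ and a degree $d\ge\max(q,2)$. Divide each axis into $k$ equal intervals and continue the knots beyond the boundary, as in [4]. This gives $K=k+d$ B-splines per axis. Throughout, $K=K_n\to\infty$ at an arbitrary speed. Constants in $\lesssim$ and $\asymp$, and the generic constants $c,C>0$, do not depend on $n$, $K$ or $\lambda$.

Let $\mathcal S$ be the space of tensor-product splines $g=\sum_j\alpha_jB_j$, $j\in\{1,\dots,K\}^p$. With $\Delta_l$ the difference operator along axis $l$, put
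$$\|g\|^2=K^{-p}\sum_j\alpha_j^2,\qquad J(g)=K^{2q-p}\sum_{l=1}^p\sum_j(\Delta_l^q\alpha_j)^2 .$$
The associated bilinear forms are $\langle\cdot,\cdot\rangle$ and $J(\cdot,\cdot)$. On each cell of the grid, the $(d+1)^p$ active B-splines are linearly independent. Hence $\|g\|\asymp\|g\|_2$, the Lebesgue $L_2$ norm, and the active coefficients are bounded by a constant times the supremum of $|g|$ on the cell.

The estimator $\hat g$ minimizes
$$\frac1n\sum_{i=1}^n\big[Y_i\exp(-g(Z_i))+Y_i^{-1}\exp(g(Z_i))-2\big]+\lambda J(g),\qquad g\in\mathcal S, \tag{2}$$
where $\lambda>0$. For $p=1$ this is the criterion of [3], with $\lambda$ rescaled. The null space of $J$ consists of polynomials, so $\hat g$ exists and is unique almost surely for large $n$ when $Z$ has a density.

Write $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$, identifying a function with its values at the design points. The residuals $\hat r_i=\ln Y_i-\hat g(Z_i)$ satisfy
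$$\lambda J(\hat g,v)=\langle\sinh\hat r,v\rangle_n\quad(v\in\mathcal S),\qquad \sum_i\cosh\hat r_i\le\sum_i\cosh(\ln Y_i). \tag{3}$$
The inequality follows by comparing $\hat g$ with $g=0$.

In [3] the fit is afterwards shifted by a data-dependent constant. To cover every such shift, our lower bounds use the seminorm $\|f\|_*=\inf_{a\in\mathbb R}\|f-a\|_2$.

### 2.2. Effective Degrees of Freedom

For $s=1,2$ define
$$\mathrm{df}_s(\ell)=\sum_{m=1}^K\frac{m^{p-1}}{(1+\ell m^{2q})^s}.$$
This has order $K^p$ if $\ell\le K^{-2q}$. For $K^{-2q}\le\ell\le1$,
$$\mathrm{df}_s(\ell)\asymp\begin{cases}\ell^{-p/(2q)},&p<2qs,\\ \ell^{-s}\ln(2+\ell K^{2q}),&p=2qs,\\ \ell^{-s}K^{p-2qs},&p>2qs.\end{cases} \tag{4}$$
Fix any $\beta$ with $2q/(2q+p)<\beta<2q/p$, and set
$$\Gamma_K=\begin{cases}0,&p<2q,\\ \ln K,&p=2q,\\ K^{p-2q},&p>2q,\end{cases}\qquad \tau=n^{-\beta}+\frac{\Gamma_K}{n},\qquad r_n=n^{-2q/(2q+p)}.$$
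Here $r_n$ is the minimax rate [17], and $\tau$ is the floor mentioned in Section 1. If $p\ge 2q$, then $\mathrm{df}_1(\ell)\lesssim\Gamma_K/\ell$. In all dimensions, $\mathrm{df}_2(\ell)\le\mathrm{df}_1(\ell)\lesssim n$ when $\ell\gtrsim\tau$.

Define the operator $L$ by $J(u,v)=\langle u,Lv\rangle$, and define $b_z\in\mathcal S$ by $\langle b_z,v\rangle=v(z)$. The kernel of an operator $A$ is $A(z,z')=\langle b_z,Ab_{z'}\rangle$.

**Lemma 2.1** *$L$ has an orthonormal eigenbasis $\phi_\nu$, $\nu\in\{1,\dots,K\}^p$, with $\phi_{(1,\dots,1)}=1$. Writing $|\nu|=\max_l\nu_l$, its eigenvalues satisfy $\mu_\nu\lesssim|\nu|^{2q}$, and $\mu_\nu\asymp|\nu|^{2q}$ for $|\nu|\ge q+2$. The projection $P_m$ onto $\mathrm{span}\{\phi_\nu:|\nu|\le m\}$ satisfies $P_m(z,z)\asymp m^p$, uniformly in $z$ and $1\le m\le K$. Consequently, for nonincreasing $F\ge0$,*
$$\sum_\nu F(|\nu|)\phi_\nu(z)^2\asymp\sum_{m=1}^K m^{p-1}F(m).$$
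*In particular, $T=(I+\ell L)^{-1}$ satisfies $T^s(z,z)\asymp\mathrm{df}_s(\ell)$ for $0<\ell\le1$.*

**Proof.** $L$ is a Kronecker sum, so it suffices to treat $p=1$. Let $L^\circ$ be the same penalty with cyclic differences. Its eigenvalues are $\mu^\circ_\nu=(2K\sin(\pi\lfloor\nu/2\rfloor/K))^{2q}$, and $L^\circ-L$ is positive semidefinite of rank at most $q$. Interlacing gives
$$\mu_\nu\le\mu_\nu^\circ,\qquad \mu_\nu\ge\mu^\circ_{\nu-q}\quad(\nu>q), \tag{5}$$
which proves the eigenvalue bounds.

Let $u$ have coefficients $\alpha$. On a block of $N>q$ consecutive indices write $\alpha=\alpha'+\alpha''$, where $\alpha'$ is the polynomial of degree below $q$ that matches the first $q$ entries. With all sums over the block, repeated summation gives
$$\max(\alpha'')^2\le N^{2q-1}\sum(\Delta^q\alpha)^2,\qquad \sum(\Delta\alpha'')^2\le N^{2q-2}\sum(\Delta^q\alpha)^2.$$
Equivalence of norms on polynomials gives $\max(\alpha')^2+N^2\max(\Delta\alpha')^2\lesssim N^{-1}\sum(\alpha')^2$. Use blocks of length $N\asymp K/m$ with bounded overlap. For real $m\in[1,K]$ we obtain
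$$\max_j\alpha_j^2\lesssim m\{\|u\|^2+m^{-2q}J(u)\},\qquad \frac1K\sum_j(\Delta\alpha_j)^2\lesssim\frac{m^2}{K^2}\{\|u\|^2+m^{-2q}J(u)\}. \tag{6}$$
The first bound, applied on the range of $P_m$, gives $P_m(z,z)\lesssim m$.

For the reverse bound, the case $m\le q$ follows from $\phi_1=1$. Otherwise take $\alpha_j=\chi(\delta m(j-j_0)/K)$, where $j_0$ is active at $z$, $\delta\le1/d$, and $\chi$ is smooth, compactly supported and equal to one on $[-1,1]$. Then $u(z)=1$, $\|u\|^2\lesssim(\delta m)^{-1}$ and $J(u)\lesssim(\delta m)^{2q-1}$. By (6), $|(u-P_mu)(z)|^2\lesssim\delta^{2q-1}$. For a small fixed $\delta$ this gives $1/4\le (P_mu)(z)^2\le P_m(z,z)\|u\|^2$, as required. The last two assertions follow by summation by parts. ∎

Thus $\mathrm{df}_1$ has the order of $\operatorname{tr}T$, the population version of the trace of the hat matrix in [3].

### 2.3. The Effective Loss

On the log scale the LPRE loss is $\rho(x)=2\cosh x-2$. Its Moreau envelope with parameter $\kappa>0$ is
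$$\rho_\kappa(x)=\min_{x'}\{\rho(x')+(x-x')^2/\kappa\}.$$
We have $\rho_\kappa'=2\psi_\kappa$, where $\psi_\kappa(x)$ is the solution $\xi$ of $\operatorname{arsinh}\xi+\kappa\xi=x$. The function $\psi_\kappa$ is odd, and $\psi_0=\sinh$. The defining equation and implicit differentiation give
$$|\psi_\kappa(x)|\le\min\Big(|\sinh x|,\frac{|x|}{\kappa}\Big),\qquad \frac1{1+\kappa}\le\partial_x\psi_\kappa\le\cosh x,\qquad|\partial_\kappa\psi_\kappa|\le|\sinh x|\cosh x. \tag{7}$$

The envelope arises because each observation raises a spike at its own design point. The following exact identity separates these spikes from the rest of the fit.

Fix a nonrandom $g^*\in\mathcal S$ and $\ell\in[\lambda,1]$. Put $\theta=\lambda/\ell$, $T=(I+\ell L)^{-1}$, and
$$\kappa_n(z)=\frac{T(z,z)}{n\theta},\qquad x_i=\ln Y_i-g^*(Z_i),\qquad \xi_i=\psi_{\kappa_n(Z_i)}(x_i),\qquad \zeta_i=\frac{\xi_i\,Tb_{Z_i}}{n\theta}.$$
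Define also
$$\eta=\sum_i(\zeta_i-E\zeta_i),\qquad t_i=\eta(Z_i)-\zeta_i(Z_i),\qquad u=\hat g-g^*-\eta,$$
$$\bar\psi(z)=E(\xi_1|Z_1=z),\qquad\Psi(v)=\int\bar\psi\,v\,f_Z,$$
where $f_Z$ is the design density.

Since $\zeta_i(Z_i)=\kappa_n(Z_i)\xi_i$, we have $\hat r_i=\operatorname{arsinh}\xi_i-(t_i+u_i)$. By the mean value theorem, $\xi_i-\sinh\hat r_i=w_i(t_i+u_i)$ with
$$1\le w_i\le\min\{\cosh(x_i)\exp|t_i+u_i|,\ \cosh x_i+\cosh\hat r_i\}. \tag{8}$$
The definition of $T$ gives $\theta\langle\eta,v\rangle+\lambda J(\eta,v)=\langle\xi,v\rangle_n-\Psi(v)$. Subtracting this from (3), we obtain
$$\lambda J(u,v)+\langle w(t+u),v\rangle_n=\theta\langle\eta,v\rangle-\lambda J(g^*,v)+\Psi(v),\qquad v\in\mathcal S. \tag{9}$$

### 2.4. Asymptotic Results

We use the following conditions.

(A1) $g_0\in\mathcal G$, the class of restrictions to $[0,1]^p$ of continuous functions on $\mathbb R^p$ whose weak partial derivatives of orders $0,\dots,q$ are bounded by a constant $M_0>0$.

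(A2) The density $f_Z$ is bounded away from zero and infinity on $[0,1]^p$.

(A3) $E(\varepsilon-\varepsilon^{-1}|Z)=0$.

(A4) For every $s>0$, $E(\varepsilon^s+\varepsilon^{-s}|Z)\le M_s<\infty$.

Condition (A3) says that $g_0$ is the LPRE target. Unlike [3], we allow $\varepsilon$ to depend on $Z$, but we require more moments. All three error laws simulated in [3] satisfy (A4). Except in Theorem 2.2, the model may vary with $n$ while the constants in (A1)-(A4) stay fixed. Upper bounds are therefore uniform over the model class.

**Lemma 2.2** *Under (A2), on a design event $\Omega_n$ with $P(\Omega_n)\to1$,*
$$\|v\|_n^2+\tau J(v)\asymp\|v\|^2+\tau J(v)\qquad\text{for all }v\in\mathcal S.$$

**Proof.** We use the following inequality [18, Lemmas 3.4 and 5.8]. If $W$ is a sum of independent positive semidefinite matrices of norm at most $\Lambda$, then
$$E\operatorname{tr}\exp(sW)\le\operatorname{tr}\exp\{\Lambda^{-1}(\exp(s\Lambda)-1)EW\},\qquad s\in\mathbb R. \tag{10}$$
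Choose $\beta<\beta'<2q/p$ and $m=\min(K,\lfloor n^{\beta'/(2q)}\rfloor)$.

First take $W=n^{-1}\sum_i(P_mb_{Z_i})^{\otimes2}$ on the range of $P_m$. Then $EW\asymp I$, and $\Lambda\asymp m^p/n$ is polynomially small. Using (10) with $s=\pm1/\Lambda$ and Markov's inequality, we get $\|v\|_n\asymp\|v\|$ on this range with probability tending to one.

If $m<K$, let $H$ be the inverse of $L$ on the range of $I-P_m$, extended by zero. Take $W=n^{-1}\sum_i(H^{1/2}b_{Z_i})^{\otimes2}$. By Lemma 2.1, $H(z,z)\lesssim m^{p-2q}$ if $p<2q$, and $H(z,z)\lesssim\Gamma_K$ otherwise. So we may take $\Lambda=C\tau$. Also $\|EW\|\le a:=Cn^{-\beta'}$ and $\operatorname{tr}EW\le n\Lambda$.

Choose $s$ with $\exp(s\Lambda)=1+\Lambda/a$. Then (10) gives $E\operatorname{tr}(\exp(sW)-I)\le2n\Lambda/a$. For $A\ge1$ it follows that
$$P(\|W\|\ge A\Lambda)\le2n(a/\Lambda)^{A-1}.$$
This vanishes for a large fixed $A$, since $a/\Lambda\lesssim n^{\beta-\beta'}$. Hence $\|v\|_n^2+\|v\|^2\lesssim\tau J(v)$ on the range of $I-P_m$. The triangle inequality for $v=P_mv+(I-P_m)v$ finishes the proof. ∎

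**Lemma 2.3** *Assume (A1)-(A4), $\|g^*\|_\infty\le C$ and $\tau\lesssim\lambda=\ell\le1$. Put $V=\mathrm{df}_2(\lambda)/n$ and*
$$\mathcal E=\lambda J(u)+\langle w(t+u),t+u\rangle_n,\qquad \Xi=\|\eta\|^2+\frac1n\sum_it_i^2\exp(2|t_i|)\cosh x_i .$$
*Then $E\Xi\lesssim V$, and on $\Omega_n$,*
$$\|u\|^2+\mathcal E\lesssim\Xi+\lambda J(g^*)+|\Psi(u)|. \tag{11}$$

**Proof.** Independence and Lemma 2.1 give $E\|\eta\|^2\le n^{-1}E[\xi_1^2T^2(Z_1,Z_1)]\lesssim V$. By (7), the Cauchy-Schwarz inequality and Lemma 2.1,
$$|\zeta_i(z)|\le|x_i|\,|T(z,Z_i)|/T(Z_i,Z_i)\le C|x_i|.$$
Also $E[T(z,Z)^2]\lesssim T^2(z,z)$. So (A4) gives $E[\zeta_i(z)^2\exp(6|\zeta_i(z)|)]\lesssim V/n$, and Taylor's formula gives
$$E\exp\{\pm6(\zeta_i(z)-E\zeta_i(z))\}\le1+CV/n.$$
Given $Z_i=z$, the variable $t_i$ is a sum of $n-1$ independent centred terms of this kind, minus $E\zeta_1(z)=O(\sqrt{V/n})$. Since $V\lesssim1$, convexity of $\cosh$ yields
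$$E\{\cosh(3t_i)-1\,|\,Z_i\}\lesssim V. \tag{12}$$
Moreover $t^2\exp(2|t|)\lesssim\cosh(3t)-1$, and $t_i$ and $x_i$ are independent given $Z_i$. Therefore $E\Xi\lesssim V$.

Next we have
$$w_i(t_i+u_i)u_i\ge\tfrac12w_i(t_i+u_i)^2-2t_i^2\exp(2|t_i|)\cosh x_i .$$
This is immediate if $|t_i+u_i|\ge2|t_i|$, and follows from (8) otherwise. Taking $v=u$ in (9) now gives
$$\tfrac12\mathcal E\le2\Xi+\|\eta\|\|u\|+\{\lambda J(g^*)\mathcal E\}^{1/2}+|\Psi(u)|.$$
By Lemma 2.2 and $w_i\ge1$, we have $\|u\|^2\lesssim\mathcal E+\Xi$. Young's inequality gives (11). ∎

**Theorem 2.1** *Assume (A1)-(A4) and $\tau\le\lambda\le1$. Then*
$$\|\hat g-g_0\|_2^2=O_p(R_n),\qquad R_n=K^{-2q}+\lambda+\frac{\mathrm{df}_2(\lambda)}n+\Big(\frac{\mathrm{df}_1(\lambda)}n\Big)^2 .$$
*The last term can be omitted for log-symmetric errors, that is, if $e$ and $-e$ have the same law given $Z$.*

**Proof.** Let $g^*$ be the standard quasi-interpolant of $g_0$ on uniform knots (see [19]). Its coefficients are $\alpha_j=\sum_ic_i\,g_0((j+i)/k)$, with a fixed finite stencil chosen to reproduce polynomials of degree at most $d$. Taylor's formula gives $\|g^*-g_0\|_\infty\lesssim K^{-q}$ and $|\Delta_l^q\alpha_j|\lesssim K^{-q}$. Thus $J(g^*)\lesssim1$.

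Take $\ell=\lambda$. By (7), (A3) and (A4),
$$\|\bar\psi\|_\infty\lesssim K^{-q}+\mathrm{df}_1(\lambda)/n.$$
For log-symmetric errors, $E(\psi_\kappa(e)|Z)=0$ for every $\kappa$, so the second term is absent. Insert $|\Psi(u)|\lesssim\|\bar\psi\|_\infty\|u\|$ into (11), and use $\hat g=g^*+\eta+u$. ∎

We now describe what happens when the leverage does not vanish. Let $B$ be the tensor-product B-spline of degree $d$ with integer knots, and put
$$\hat B(y,\omega)=\sum_{j\in\mathbb Z^p}B(y-j)\exp(\mathrm i\,j\cdot\omega),\qquad\sigma(\omega)=\sum_{l=1}^p\big(2\sin(\omega_l/2)\big)^{2q}.$$
Define the positive, continuous, $\mathbb Z^p$-periodic function
$$\gamma(y)=\begin{cases}\displaystyle(2\pi)^{-p}\int_{[-\pi,\pi]^p}\frac{|\hat B(y,\omega)|^2}{\sigma(\omega)}\,d\omega,&p>2q,\\[3mm] \displaystyle(2\pi)^{-p}\int_{S^{p-1}}\frac{dS(\omega)}{\sum_l\omega_l^{2q}},&p=2q.\end{cases}$$
For example, $\gamma\equiv1/(2\pi)$ when $p=2$ and $q=1$.

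**Theorem 2.2** *Let $p\ge2q$, and fix a model satisfying (A1)-(A4). Suppose that $n^{-\beta}\le\lambda\to0$ and*
$$\Gamma_K/(n\lambda)\to\kappa\in(0,\infty).$$
*Then $\|\hat g-g_\kappa\|_2\to0$ in probability, where*
$$g_\kappa(z)=\arg\min_{a\in\mathbb R}\int_{[0,1]^p}E\big[\rho_{\kappa\gamma(y)}(\ln Y-a)\,\big|\,Z=z\big]\,dy .$$
*Moreover, $g_\kappa(z)\to g_0(z)$ as $\kappa\to0$, and $g_\kappa(z)\to E(\ln Y|Z=z)$ as $\kappa\to\infty$.*

**Proof.** Take $\ell=\lambda$. The assumptions and $\beta<2q/p$ imply $\tau\lesssim\lambda$ and $\lambda K^{2q}\to\infty$. If $p=2q$, they also imply $|\ln\lambda|=o(\ln K)$. By (4), $\mathrm{df}_1(\lambda)\asymp n$ and $V\to0$.

*Step 1: the leverage.* Let $T^\circ=(I+\lambda L^\circ)^{-1}$, with cyclic differences on every axis. The discrete Fourier transform gives
$$T^\circ(z,z)=\sum_{\omega}\frac{|\hat B(kz,\omega)|^2}{1+\lambda K^{2q}\sigma(\omega)},\qquad\omega\in(2\pi/K)\mathbb Z^p\cap(-\pi,\pi]^p.$$
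We claim that $\lambda T^\circ(z,z)/\Gamma_K-\gamma(kz)\to0$ uniformly in $z$.

For $p>2q$ this is convergence of Riemann sums, since the frequencies $|\omega|\le\delta$ contribute $O(\delta^{p-2q})+o(1)$ after normalization.

For $p=2q$, the frequencies outside $(\delta K\lambda^{1/(2q)})^{-1}\le|\omega|\le\delta$ contribute $O_\delta(1)$ to $\lambda T^\circ(z,z)$. Inside this annulus, each summand equals $(\lambda K^{2q}\sum_l\omega_l^{2q})^{-1}$ up to a factor $1+O(\delta)$. Integration in polar coordinates proves the claim.

Now $T-T^\circ$ is positive semidefinite. By (5),
$$\operatorname{tr}(T-T^\circ)\le\sum_{\nu:\ \min_l\nu_l\le q}\frac1{1+\lambda\mu_\nu}\lesssim\frac1\lambda\sum_{m\le K}m^{p-2-2q}=o(\Gamma_K/\lambda).$$
Also $\int(T-T^\circ)(z,z)\,dz\lesssim\operatorname{tr}(T-T^\circ)$. Since $\kappa_n$ is bounded, we conclude that
$$\|\kappa_n-\kappa\gamma(k\,\cdot)\|_2\to0. \tag{13}$$

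*Step 2: the limit function.* Put
$$F(z,a,s)=E[\psi_s(\ln Y-a)|Z=z],\qquad\bar F(z,a)=\int_{[0,1]^p} F(z,a,\kappa\gamma(y))\,dy.$$
By (7) and (A4), for bounded $a$ the function $F$ is bounded and Lipschitz in $(a,s)$, uniformly in $z$. Also $\partial_a\bar F\le-1/(1+\kappa\max\gamma)$. So $g_\kappa(z)$ is the unique zero of $\bar F(z,\cdot)$, and $g_\kappa$ is bounded.

As $\kappa\to0$, $\bar F(z,a)\to E[\sinh(\ln Y-a)|Z=z]$. As $\kappa\to\infty$, the limit $s\psi_s(x)\to x$ and dominated convergence give
$$\kappa\bar F(z,a)\to\{E(\ln Y|Z=z)-a\}\int\gamma^{-1}.$$
Monotonicity in $a$ proves the last two assertions of the theorem.

*Step 3: averaging over cells.* Given $\delta>0$, choose a smooth $\tilde g$ with $\|\tilde g\|_\infty\le\|g_\kappa\|_\infty$ and $\|\tilde g-g_\kappa\|_2\le\delta$. Let $g^*$ be its quasi-interpolant. Then $\|g^*-\tilde g\|_\infty\to0$ and $\lambda J(g^*)\to0$, and the constants in Lemma 2.3 do not depend on $\delta$.

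Since $\bar\psi(z)=F(z,g^*(z),\kappa_n(z))$, (13) shows that $\bar\psi f_Z$ is within $C\delta+o(1)$ in $L_2$ of
$$\Phi_k(z)=\Phi(z,kz),\qquad\Phi(z,y)=f_Z(z)F(z,g_\kappa(z),\kappa\gamma(y)).$$

Let $\Pi$ replace a function by its averages over the grid cells. The function $\Phi$ is bounded. In $y$ it is periodic, has mean zero, and is continuous uniformly in $z$. It is therefore a uniform limit of finite sums of products $A_1(z)A_2(y)$, with $A_1$ bounded and $A_2$ a periodic step function of mean zero. For such a product,
$$\Pi[A_1A_2(k\,\cdot)]=\Pi[(A_1-\Pi A_1)A_2(k\,\cdot)]\to0\quad\text{in }L_2.$$
Hence $\|\Pi\Phi_k\|_2\to0$.

The oscillation of a spline on a cell is at most that of its active coefficients. Apply the second bound in (6) along every grid line, with $m=\lambda^{-1/(2q)}$. This gives
$$\|u-\Pi u\|_2^2\lesssim(\lambda K^{2q})^{-1/q}\{\|u\|^2+\lambda J(u)\}.$$
Writing $\int\Phi_ku=\int(\Pi\Phi_k)u+\int\Phi_k(u-\Pi u)$, we obtain
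$$|\Psi(u)|\le(C\delta+o(1))(\|u\|^2+\mathcal E)^{1/2}.$$
By (11) and $V\to0$, we have $\|u\|+\|\eta\|\le C\delta+o_p(1)$. Thus $\|\hat g-g_\kappa\|_2\le C\delta+o_p(1)$, and $\delta$ is arbitrary. ∎

## 3. Lower Bounds

This section shows that Theorem 2.1 is sharp, and it also treats $\lambda<\tau$. The design density is any density satisfying (A2). We write $X_n\gtrsim_p a_n$ if $\liminf_n P(X_n\ge ca_n)>0$ for some $c>0$.

**Lemma 3.1** *Let $p=2q$ and $\ln K\ge n^{1-\beta}$. With probability tending to one, every $y\in\mathbb R^n$ is the vector of design values of some $v\in\mathcal S$ with*
$$(\Gamma_K/n)\{J(v)+n^4\|v\|^2\}\lesssim\|y\|_n^2 .$$

**Proof.** Let $H=(L+n^4I)^{-1}$. By Lemma 2.1 and (4), $H(z,z)\asymp\ln K$ and $E[H(Z_1,Z_2)^2]\lesssim n^{-4}$. The off-diagonal part of $\mathbf H=(H(Z_i,Z_{i'}))$ thus has Frobenius norm $o_p(1)$. So the least eigenvalue of $\mathbf H$ is at least $c\ln K$ with probability tending to one. The interpolant $v=\sum_i(\mathbf H^{-1}y)_iHb_{Z_i}$ satisfies $J(v)+n^4\|v\|^2=y^T\mathbf H^{-1}y$. ∎

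### 3.1. Model A and Results

**Model A.** In (1), $e\sim N(0,1)$ is independent of $Z$.

**Theorem 3.1** *Let $\lambda=\lambda_n>0$ be arbitrary, and put $\ell=\max(\lambda,\tau)$. In Model A there is a sequence $g_0\in\mathcal G$ for which*
$$\|\hat g-g_0\|_*^2\gtrsim_p\min\{1,\ K^{-2q}+\ell+\mathrm{df}_2(\ell)/n\}.$$

**Proof.** Since $g_0$ may depend on $n$, we can treat the three terms separately.

*Step 1: the term $K^{-2q}$.* Let $\chi\ne0$ be smooth, compactly supported in $(0,1)$, and orthogonal to polynomials of degree at most $d$. For small $c$, the function $g_0(z)=cK^{-q}\sum_j\chi(kz_1-j)$ lies in $\mathcal G$ and is $L_2$-orthogonal to $\mathcal S$. So $\|\hat g-g_0\|_*\ge\|g_0\|_2\asymp K^{-q}$.

*Step 2: the term $\ell$.* If $\ell\le2n^{-\beta}$, then $\ell\lesssim r_n$, and (4) gives $\ell\lesssim K^{-2q}+\mathrm{df}_2(\ell)/n$. So assume $\ell>2n^{-\beta}$. Then either $\ell=\lambda$, or $\Gamma_K\ge n^{1-\beta}$ and $\ell\asymp\Gamma_K/n$.

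Choose a multiple $h$ of $1/k$ with $h^{2q}\asymp\delta\min(1,\ell)$, where $\delta$ is a small constant. If this is impossible, Step 1 suffices. Let $M$ be the univariate B-spline of degree $d+q$ with knots $0,\dots,d+q+1$, and put
$$f(z)=ch^q\sum_jM^{(q)}\big(z_1/h-(d+q+1)j\big),$$
keeping the terms supported in $[0,1]$. Then $f\in\mathcal S\cap\mathcal G$, $\int f=0$ and $\|f\|_2\asymp\|f\|_\infty\asymp h^q$. For $v\in\mathcal S$, the derivative $\partial_1^qv$ has B-spline coefficients $k^q\Delta_1^q\alpha$. Integration by parts therefore gives
$$\Big|\int fv\Big|\lesssim h^{2q}J(v)^{1/2}. \tag{14}$$

Let $D$ be the difference of the fits for $g_0=f$ and $g_0=-f$, with the same design and errors. Subtracting the two versions of (3) shows that $D$ minimizes
$$\langle w(2f-v),2f-v\rangle_n+\lambda J(v),\qquad v\in\mathcal S,$$
where the $w_i\ge1$ are secant slopes of $\sinh$ between the two residuals. By the inequality in (3), $n^{-1}\sum_i w_i\le C$ with probability tending to one.

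Comparison with $v=0$ gives $J(D)\lesssim h^{2q}/\lambda$. When $\Gamma_K\ge n^{1-\beta}$, comparison with an interpolant of $2f$ gives $J(D)\lesssim h^{2q}n/\Gamma_K$. For $p=2q$ the interpolant is that of Lemma 3.1. For $p>2q$, keep the at most $n(d+1)^p$ coefficients of $2f$ that are active at a design point, and set the others to zero.

Thus $J(D)\lesssim h^{2q}/\ell$. For small $\delta$, (14) gives $\int fD\le\|f\|_2^2$, and so $\|D-2f\|_*\ge\|f\|_2$. For one choice of sign, the error is then at least $\|f\|_2/2$ with probability at least $1/3$.

*Step 3: the term $\mathrm{df}_2(\ell)/n$.* Take $g_0=0$. By Step 2 we may assume that $\ell$ is below a small constant. For a small fixed $\delta$, put
$$m_0=\lfloor\min(\ell^{-1/(2q)},\delta K)\rfloor,\qquad\ell'=m_0^{-2q}\ge\ell .$$
For each $m=\lfloor K2^{-j}\rfloor\ge m_0/\delta$, $j\ge0$, consider the band projection $Q=P_m-P_{\lfloor m/2\rfloor}$. Let $N=\min(m^p,n)$ and $\mathbf Q=n^{-1}(Q(Z_i,Z_{i'}))$.

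The matrix $\mathbf Q$ has rank at most $N$. Its trace is an average of independent terms bounded by $Cm^p$, with mean of order $m^p$. Also $E\operatorname{tr}\mathbf Q^2\lesssim m^{2p}/n+m^p$. Hence, with probability at least $0.9$,
$$\operatorname{tr}\mathbf Q\gtrsim m^p,\qquad\operatorname{tr}\mathbf Q^2\lesssim m^{2p}/N.$$
By the Cauchy-Schwarz inequality, at least $cN$ eigenvalues then exceed $cm^p/N$.

Within the span of the corresponding eigenvectors, let $\mathcal W$ be the subspace orthogonal to the design values of the range of $P_{m_0}$. Since $m_0^p\le\delta^pm^p$ and $m_0^p=o(n)$, we have $\dim\mathcal W\gtrsim N$ for small $\delta$. Let $y$ be the orthogonal projection of the error vector $\mathbf e$ onto $\mathcal W$. Then $n\|y\|_n^2$ is conditionally chi-squared, so $n\|y\|_n^2\gtrsim N$ with conditional probability at least $0.9$. Moreover, $y$ is the vector of design values of some $v$ in the range of $Q$ with
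$$\|v\|^2=n^{-1}y^T\mathbf Q^+y\lesssim(N/m^p)\|y\|_n^2,$$
where $\mathbf Q^+$ is the pseudoinverse.

Given the design, $\mathbf e-2y$ has the same law as $\mathbf e$. Let $D$ be the difference of the fits to $\mathbf e$ and to $\mathbf e-2y$. By (3), $\lambda J(D,2v-D)\ge\|2y-D\|_n^2$. Since $\ell'\ge\lambda$,
$$2\ell'J(D,v)\ge\|2y-D\|_n^2+\ell'J(D). \tag{15}$$
Now $2\|y\|_n^2=\langle y,2y-D\rangle_n+\langle y,D-P_{m_0}D\rangle_n$. On $\Omega_n$ we have $\|D-P_{m_0}D\|_n^2\lesssim\ell'J(D)$. So the right side of (15) is at least $c\|y\|_n^2$. The left side is at most $C\ell'm^{2q}\|QD\|\|v\|$. With probability at least $2/3$, therefore,
$$\|QD\|^2\gtrsim a_m:=m^{p-4q}/(n\ell'^2).$$
The two fits have the same law, so $\|Q\hat g\|^2\gtrsim a_m$ with probability at least $1/3$.

The $a_m$-weighted fraction of bands for which this holds has mean at least $1/3$. It is thus at least $1/6$ with probability at least $1/6$. The bands are mutually orthogonal and orthogonal to constants. Hence
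$$\|\hat g\|_*^2\gtrsim_p\sum_ma_m\gtrsim\mathrm{df}_2(\ell')/n\asymp\mathrm{df}_2(\ell)/n.\qquad∎$$

### 3.2. Model B and Results

**Model B.** Here $g_0=0$. Given $Z=z$, let $e=\operatorname{sign}(z_1-z_0)\,U$, where $z_0\in(0,1)$, $U$ is independent of $Z$, and
$$P(U=\ln3)=9/25,\qquad P(U=-\ln2)=16/25 .$$
Then $E\sinh U=0$, so (A3) holds. We claim that
$$-E\psi_\kappa(U)\asymp\kappa/(1+\kappa)^2,\qquad\kappa>0. \tag{16}$$
Indeed, for $x>0$ and $\xi=\psi_\kappa(x)$, the ratio
$$\frac{\sinh x}{\xi}=\cosh(\kappa\xi)+\sqrt{1+\xi^2}\,\frac{\sinh(\kappa\xi)}{\xi}$$
is strictly increasing in $x$. The score at $\ln 3$ is thus shrunk by a larger factor than the score at $-\ln 2$, and $E\psi_\kappa(U)<0$. As $\kappa\to0$, $E\psi_\kappa(U)/\kappa\to-E(\sinh U\cosh U)=-1/5$. As $\kappa\to\infty$, $\kappa E\psi_\kappa(U)\to EU<0$. Continuity gives (16).

In particular, for fixed $z_0$ the limit in Theorem 2.2 is $g_\kappa(z)=-c_\kappa\operatorname{sign}(z_1-z_0)$ with $c_\kappa>0$. The estimator converges to a step function although the true link is constant.

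**Theorem 3.2** *There is a constant $C_0$ such that the following statements hold in Model B for a suitable sequence $z_0$.*

*1) If $\tau\le\lambda\le1$ and $(\mathrm{df}_1(\lambda)/n)^2\ge C_0\,\mathrm{df}_2(\lambda)/n$, then $\|\hat g\|_*\gtrsim_p\mathrm{df}_1(\lambda)/n$.*

*2) If $2q\le p<4q$, $\Gamma_K\asymp nr_n$ and $0<\lambda\le\tau$, then $\|\hat g\|_*\gtrsim_p1$.*

**Proof.** Use (9) with $g^*=0$ and $\ell=\max(\lambda,\tau)$. Then
$$\bar\psi(z)=\operatorname{sign}(z_1-z_0)E\psi_{\kappa_n(z)}(U).$$
By the intermediate value theorem we can choose $z_0$ so that $\Psi(1)=0$. Let $v_0(z)=z_1-z_0$, which lies in $\mathcal S$ and has $J(v_0)\lesssim1$. Whenever $|\bar\psi|\asymp a$ almost everywhere, we have
$$|\Psi(v_0)|\gtrsim a,\qquad|\Psi(v)|\lesssim a\|v\|_*\quad(v\in\mathcal S). \tag{17}$$

*Part 1.* By (16) and Lemma 2.1, (17) holds with $a=\mathrm{df}_1(\lambda)/n$. By (3) and (8), $n^{-1}\sum_i w_i\le C$. Taking $v=v_0$ in (9) therefore gives $a^2\lesssim\mathcal E+\|\eta\|^2$. By (11) and (17), on $\Omega_n$,
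$$a^2\lesssim\Xi+a\|u\|_*\lesssim\Xi+a\,\Xi^{1/2}+a\|\hat g\|_* .$$
Hence $a^2\lesssim\Xi+\|\hat g\|_*^2$. Since $E\Xi\lesssim a^2/C_0$, Markov's inequality proves the claim for large $C_0$.

*Part 2.* Now $\ell=\tau\asymp r_n$, $\mathrm{df}_1(\tau)\asymp n$ and $V=\mathrm{df}_2(\tau)/n\to0$. Thus $\kappa_n\asymp1/\theta$, and (17) holds with $a=\theta$. By (7), $|\xi_i|\lesssim\theta$, so $|\zeta_i(z)|\lesssim|T(z,Z_i)|/n\lesssim1$. The moment calculation in Lemma 2.3 applies again. It gives $E\|\eta\|^2\lesssim V$ and (12), and in particular $E|t_i|^{10}\lesssim V$.

We first construct splines $v_1,v_2$ with $v_1(Z_i)=t_i$, $v_2(Z_i)=v_0(Z_i)$, and
$$\|v_1\|^2+\tau J(v_1)+\|v_2\|^2=o_p(1),\qquad\tau J(v_2)=O_p(1). \tag{18}$$
For $p=2q$ they are supplied by Lemma 3.1.

For $p>2q$, join two design points if their cells share an active B-spline. We have $K^p\asymp n^{p^2/(p^2-4q^2)}$, and this exponent exceeds $4/3$ because $p<4q$. The probability of a connected component with four or more points is thus $O(n^4K^{-3p})=o(1)$. Outside that event, consider for each $i$ the polynomial and the number
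$$\prod_{i'}\frac{(z-Z_{i'})\cdot(Z_i-Z_{i'})}{|Z_i-Z_{i'}|^2},\qquad G_i=\prod_{i'}\frac1{K|Z_i-Z_{i'}|},$$
where $i'$ runs over the other points in the component of $Z_i$. The polynomial has degree at most $2\le d$. Keep only its B-spline coefficients that are active on this component, each of which is $O(G_i)$. The resulting spline equals one at $Z_i$ and zero at all other design points.

Since $\tau K^{2q}\asymp K^p/n$, every $y\in\mathbb R^n$ consequently has an interpolant $v$ with
$$\tau J(v)\lesssim(K^p/n)\|v\|^2\lesssim n^{-1}\sum_iG_i^2y_i^2 .$$
Set $G_i=0$ on the exceptional event. Then
$$G_i^{5/2}\le\prod_{i'\ne i}\big[1+(K|Z_i-Z_{i'}|)^{-5/2}\,1\{K|Z_i-Z_{i'}|\le C\}\big].$$
Because $p\ge3$, conditioning on $Z_i$ gives $EG_i^{5/2}\le(1+CK^{-p})^n\le C$. Hölder's inequality gives $EG_i^2t_i^2\lesssim V^{1/5}$. As $K^p/n\to\infty$, (18) follows.

Put $u'=u+v_1$, whose design values are $t_i+u_i$. Take $v=u'$ in (9) and divide by $\theta\le1$:
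$$\tau J(u')+\|u'\|_n^2\le\tau J(v_1,u')+\|\eta\|\|u'\|+C\|u'\|_* .$$
By Lemma 2.2, Young's inequality and (18),
$$\tau J(u)\le C\|\hat g\|_*+o_p(1). \tag{19}$$
Finally take $v=v_0-v_2$, which vanishes at every design point. Then (9) becomes
$$\tau J(u,v_0-v_2)=\langle\eta,v_0-v_2\rangle+\theta^{-1}\Psi(v_0-v_2).$$
By (17) and (18), the right side has modulus at least $c-o_p(1)$. The left side has modulus at most $\{\tau J(u)\}^{1/2}O_p(1)$. Together with (19), this gives $\|\hat g\|_*\gtrsim_p1$. ∎

If instead $e=U$ is independent of $Z$, the same proof with $v_0=1$ gives both bounds for $\|\hat g\|_2$. The change of sign in Model B is needed only to defeat recentring.

**Corollary 3.1** *If $\tau\le\lambda\le1$, there is a sequence of models satisfying (A1)-(A4) for which $\|\hat g-g_0\|_*^2\gtrsim_pR_n$.*

**Proof.** Note that $R_n\lesssim1$. Use Model B when the last term of $R_n$ exceeds $C_0$ times the sum of the others, and Model A otherwise. ∎

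## 4. Choice of Smoothing Parameter and Knots

Call a sequence $K=K_n$ *admissible* if there is a nonrandom sequence $\lambda_n>0$ such that $\|\hat g-g_0\|_2^2=O_p(r_n)$ for every sequence of models satisfying (A1)-(A4). Admissibility for log-symmetric errors is defined in the same way within that subclass. Put $K_*=n^{1/(2q+p)}$.

**Theorem 4.1** *A sequence $K$ is admissible if and only if $K\gtrsim K_*$ and the restriction in Table 1 holds. The same characterization holds if the error is measured by $\|\cdot\|_*$.*

**Table 1.** Sharp upper limits on the number of B-splines per axis.

| Dimension | All errors satisfying (A3)-(A4) | Log-symmetric errors |
|---|---|---|
| $p<2q$ | none | none |
| $p=2q$ | $\ln K\lesssim n^{1/4}$ | $\ln K\lesssim n^{1/2}$ |
| $2q<p<4q$ | $K\lesssim n^{(p-q)/(p^2-4q^2)}$ | $K\lesssim n^{p/(p^2-4q^2)}$ |
| $p\ge4q$ | $K\lesssim K_*$ | $K\lesssim K_*$ |

**Proof.** For $2q\le p<4q$, the two columns say $\Gamma_K\lesssim nr_n^{3/2}$ and $\Gamma_K\lesssim nr_n$, respectively. Note also that $nr_n=K_*^p$.

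For sufficiency, every entry of the table gives $\tau\lesssim r_n$. Take $\lambda=Cr_n\ge\tau$. By (4), $\mathrm{df}_2(\lambda)/n\lesssim r_n$. Under the first column we also have $\mathrm{df}_1(\lambda)/n\lesssim r_n^{1/2}$. Theorem 2.1 gives the rate.

For necessity, let $\lambda$ attain the rate and put $\ell=\max(\lambda,\tau)$. Theorem 3.1 forces
$$K^{-2q}+\ell+\mathrm{df}_2(\ell)/n\lesssim r_n. \tag{20}$$
Hence $K\gtrsim K_*$, $\Gamma_K\lesssim nr_n$ and $\mathrm{df}_2(r_n)\lesssim K_*^p$. For $p\ge4q$, the last bound and (4) give $K\lesssim K_*$. Model A is log-symmetric, so this settles the second column and the first and last rows.

It remains to treat general errors for $2q\le p<4q$. Suppose that $\Gamma_K/(nr_n^{3/2})\to\infty$ along a subsequence. Along it, $K/K_*\to\infty$. Since $\mathrm{df}_2(\ell)\gtrsim\min(K,\ell^{-1/(2q)})^p$, (20) gives $\ell\asymp r_n$. After passing to a further subsequence, one of two cases holds.

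- If $\lambda\ge\tau$, then $(\mathrm{df}_1(\lambda)/n)^2\asymp\{\Gamma_K/(nr_n)\}^2$, which is of larger order than $r_n$. Part 1 of Theorem 3.2 contradicts admissibility.
- If $\lambda<\tau$, then $\tau\asymp r_n$, and so $\Gamma_K\asymp nr_n$. Part 2 of Theorem 3.2 shows that the estimator is not even uniformly consistent.

All lower bounds were proved for $\|\cdot\|_*$, which gives the final assertion. ∎

## 5. Conclusion and Discussions

Under our assumptions, the penalty removes every upper limit on the number of knots exactly when $q>p/2$. For $2q\le p<4q$, the limit for LPRE is set by the skewness of the errors. A rich basis lets each observation absorb part of its own residual, which replaces the relative error loss by its Moreau envelope. At first this adds a bias of order $\mathrm{df}_1/n$. When the leverage is of order one it changes the estimand, and the new estimand approaches that of log-scale least squares as $\kappa$ grows. Choosing $q>p/2$ avoids the effect, as does keeping $K$ of order $K_*$.

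The limits in the two middle rows of Table 1 lie where the coefficients outnumber the observations, and for $p=2q$ they are far beyond practical computation. For $p\ge4q$, the limit already binds when $K^p$ is a vanishing fraction of $n$.

Our lower bounds concern nonrandom smoothing parameters, so data-driven selection is not covered. For $\lambda<\tau$ we have proved the lower bounds needed for Theorem 4.1, but not the exact order of the error in general. Unequally spaced knots, errors with few moments and losses that are not strongly convex also require further work.
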